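\documentclass[reprint,aps]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pin}{\Phi_{\rm in}}
\newcommand{\Pec}{\Phi_{\rm echo}}

\begin{document}

\title{Hamiltonian Echo Backpropagation from a Single Conservation Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hamiltonian Echo Backpropagation, due to L\'opez-Pastor and Marquardt, trains a time-reversible Hamiltonian system by weakly kicking its output and reversing its motion. It works because the echo returns with a displacement given by the gradient of the cost. Existing proofs of this fact use Green's functions, an adjoint equation, or a Lagrangian variational principle. We give a proof of a few lines that needs none of them. Read backwards, the echo is just another forward trajectory. The symplectic product of two perturbations of a trajectory is constant, and equating its initial and final values gives the result. The argument covers arbitrary reversible Hamiltonians and cost functions, and it extends to finite kicks and to continuous fields.
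\end{abstract}
\maketitle

\section{Introduction}

The cost of training neural networks on digital hardware has prompted a search for physical systems that can learn by themselves. The main obstacle is the gradient of the cost function, which has to reach every internal parameter without an external model of the device. Wagner and Psaltis \cite{WP} proposed to send an error signal backwards through specially designed optical elements. Equilibrium propagation \cite{SB} compares two steady states of a relaxing system.

L\'opez-Pastor and Marquardt \cite{LM} found a scheme that works in every time-reversible Hamiltonian system, called Hamiltonian Echo Backpropagation (HEB). The system runs forward, receives a weak kick generated by the cost function, and is then made to run back. Their main theorem, which we call the \emph{echo identity}, says that each learning parameter comes back with a change of momentum proportional to minus the derivative of the cost with respect to that parameter.

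In this work we give a short proof of the echo identity. The existing proofs start from some auxiliary description of the gradient and then show that the echo reproduces it. We skip that description and pair the echo directly with a perturbation of the input. The pairing is conserved, as one line of calculation shows.

We first review the earlier proofs (Sec.~\ref{sec:earlier}). We then state the identity (Sec.~\ref{sec:heb}) and prove it (Sec.~\ref{sec:proof}). Section~\ref{sec:more} and the appendix contain extensions, on which the proof does not depend.

\section{Earlier derivations}
\label{sec:earlier}

\subsubsection*{Three routes to the echo identity}

The original proof \cite[Sec.~V]{LM} expresses the Jacobian of the forward pass through a retarded Green's function. Its adjoint is an advanced Green's function, which is in turn related to the retarded Green's function of the reversed trajectory.

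Pourcel, Basu, Ernoult and Gilra \cite{PBEG} obtain echo learning from a Lagrangian version of equilibrium propagation. This calls for an analysis of boundary terms and for a Legendre transform, and hence for a Hamiltonian that is nondegenerate in the momenta.

The simplest route known to us is the adjoint method. It was used by Pourcel and Ernoult \cite{PE}, and in more general settings by B\"osch, Gediz, Wanjura and T\"ureci \cite{BGWT} and by Dauphin and Pourcel \cite{DP}. It has four parts:
\begin{enumerate}
\item[(a)] An adjoint equation is introduced, whose solution has to be shown to give the gradient.
\item[(b)] The unperturbed echo is shown to retrace the forward pass.
\item[(c)] The dynamics is linearized about the reversed trajectory, and its Jacobian is shown to be conjugate, by a fixed matrix, to the transposed Jacobian on the forward trajectory.
\item[(d)] The transformed echo perturbation is identified with the adjoint solution by comparing their initial value problems.
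\end{enumerate}

\subsubsection*{What is new and what is borrowed}

We keep (b), but apply it to the \emph{perturbed} echo, before linearizing anything. All trajectories then run in the same direction, and only one linearized equation occurs. What remains is a single use of the product rule, which is no more than is needed to prove (a) alone. The adjoint variable disappears, and with it parts (c) and (d).

The ingredients are classical. The conserved pairing is the Lagrange bracket, and the calculation showing that it is constant is the usual proof of Poincar\'e's theorem that Hamiltonian flows are symplectic \cite[Sec.~VI.2]{HLW}. We carry it out rather than cite it. Reading a gradient off a conserved pairing is also the principle behind the adjoint method, as emphasized by Sanz-Serna \cite[Sec.~3.1]{SS}. The insight that HEB is a form of reciprocity is due to Ref.~\cite{LM}. Our contribution is the direct derivation, which to our knowledge has not been given before.

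\section{The echo step}
\label{sec:heb}

\subsection{Variables and assumptions}

The state $\Phi=(\Psi,\Theta)$ consists of evaluation variables $\Psi$ and learning variables $\Theta$. Its components $\Phi_j=(q_j+ip_j)/\sqrt2$ form a finite or square-summable sequence. Continuous fields are treated in the appendix. We use the Euclidean scalar product of the coordinates and momenta,
\[
\ip ab=2\,{\rm Re}\sum_j a_j^*b_j ,
\]
which obeys $\ip{a^*}{b^*}=\ip ab$ and $\ip a{ib}=-\ip{ia}b$. The derivative of a real function $f$ in the direction $w$ is $\ip w{\nabla f}$, where $\nabla=\partial/\partial\Phi^*$ is the Wirtinger gradient used in Ref.~\cite{LM}. Smoothness always refers to the real variables $q,p$.

{\bf Dynamics} -- The Hamiltonian $H$ is any real, twice continuously differentiable function, and
\begin{equation}
i\dot\Phi=\nabla H(\Phi). \label{eq:H}
\end{equation}

{\bf Reversibility} -- We assume $H(\Phi^*)=H(\Phi)$.

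{\bf Cost} -- The cost $C$ is any real, continuously differentiable function of the output state.

We use only one result from the literature, the basic theorem on ordinary differential equations in a Banach space \cite[Ch.~IV]{Lang}. Suppose a vector field is of class $\mathcal C^k$, $k\ge1$, and has a solution on a compact time interval. Then for all nearby data, prescribed at either end, there is a unique solution on that interval. It is a $\mathcal C^k$ function of the data, and its first derivatives obey the linearized equation.

\subsection{The protocol and the learning update}

Fix an input $\Pin$ whose trajectory exists for a time $T$. The echo step of Ref.~\cite{LM} is the following sequence.

1) \textbf{Forward pass:} Eq.~(\ref{eq:H}) takes $\Phi(-T)=\Pin$ to the output $\Phi(0)$.

2) \textbf{Kick:} the output becomes $\Phi(0)-i\epsilon\nabla C(\Phi(0))$.

3) \textbf{Backward pass:} the state is conjugated and evolves under Eq.~(\ref{eq:H}) from $t=0$ to $t=T$.

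4) \textbf{Second reversal:} the state is conjugated again. We call the result $\Pec(\epsilon)$.

Let $L(\Pin)=C(\Phi(0))$ be the cost as a function of the input.

{\bf Theorem (echo identity \cite{LM})} -- \emph{For small $\epsilon$ the echo step is well defined, and}
\begin{equation}
\Pec(\epsilon)=\Pin-i\epsilon\,\nabla L(\Pin)+o(\epsilon). \label{eq:main}
\end{equation}
\emph{If $H$ is of class $\mathcal C^3$, the remainder is $O(\epsilon^2)$.}

For a learning variable $\Theta=(\theta+i\pi_\theta)/\sqrt2$, Eq.~(\ref{eq:main}) says that $\pi_\theta$ changes by $-\epsilon\,\partial L/\partial\theta$ and $\theta$ by $\epsilon\,\partial L/\partial\pi_\theta$, to first order. The decay step of Ref.~\cite{LM} then converts the acquired momentum into a shift of $\theta$. This later part of their scheme needs no change.

\section{Analysis of the echo}
\label{sec:proof}

\subsection{Unfolding the backward pass}
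\label{sec:unfold}

Differentiating $H(\Phi^*)=H(\Phi)$ gives $\nabla H(\Phi^*)=[\nabla H(\Phi)]^*$. So if $Y(t)$ solves Eq.~(\ref{eq:H}), then $Y(-t)^*$ does too:
\[
i\frac{d}{dt}\,Y(-t)^*=[\,i\dot Y(-t)]^*=\nabla H\big(Y(-t)^*\big).
\]
Let $Y_\epsilon$ be the solution on $[-T,0]$ that \emph{ends} at the kicked output,
\begin{equation}
Y_\epsilon(0)=\Phi(0)-i\epsilon\nabla C(\Phi(0)). \label{eq:end}
\end{equation}
It exists for small $\epsilon$, because $Y_0$ is the forward pass. The backward pass is then $Y_\epsilon(-t)^*$, and the second reversal leaves
\begin{equation}
\Pec(\epsilon)=Y_\epsilon(-T). \label{eq:unfold}
\end{equation}

\subsection{A conserved pairing}
\label{sec:pair}

Pick any direction $w$, and let $\Phi_s$ be the forward pass with input $\Pin+sw$. Set
\[
u=\partial_s\Phi_s\big|_{s=0},\qquad v=\partial_\epsilon Y_\epsilon\big|_{\epsilon=0}.
\]
Both are perturbations of the same trajectory $\Phi(t)$. Hence $i\dot u=H''u$ and $i\dot v=H''v$, where $H''$ is the derivative of $\nabla H$ at $\Phi(t)$. Since second derivatives are symmetric,
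\begin{align}
\frac{d}{dt}\ip u{iv}&=\ip u{i\dot v}-\ip{i\dot u}v \nonumber\\
&=\ip u{H''v}-\ip{H''u}v=0. \label{eq:cons}
\end{align}
We know $u(-T)=w$, and Eq.~(\ref{eq:end}) gives $iv(0)=\nabla C(\Phi(0))$. Equating the values of the pairing at $-T$ and $0$, and using the chain rule, we get
\begin{equation}
\ip w{iv(-T)}=\ip{u(0)}{\nabla C(\Phi(0))}=\ip w{\nabla L(\Pin)}. \label{eq:ends}
\end{equation}
As $w$ is arbitrary, $v(-T)=-i\nabla L(\Pin)$. Thus Eq.~(\ref{eq:main}) is the Taylor expansion of Eq.~(\ref{eq:unfold}) at $\epsilon=0$. If $H$ is $\mathcal C^3$, then $Y_\epsilon(-T)$ is $\mathcal C^2$ in $\epsilon$ and the remainder is $O(\epsilon^2)$. This completes the proof. \hfill$\square$

\section{Further consequences}
\label{sec:more}

\subsection{Kicks of finite duration}

Physically, the kick comes from letting $C$ act as the Hamiltonian for a time $\epsilon$, and step 2) is the first-order form of this pulse. Let $C$ be $\mathcal C^2$ and use the exact pulse. Equation~(\ref{eq:unfold}) still holds, and now $i\partial_\epsilon Y_\epsilon(0)=\nabla C(Y_\epsilon(0))$ for every $\epsilon$. Moreover, $Y_\epsilon$ is itself the forward pass with input $\Pec(\epsilon)$. Applying Sec.~\ref{sec:pair} to this forward pass gives
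\begin{equation}
i\,\frac{d\Pec}{d\epsilon}=\nabla L(\Pec),\qquad \Pec(0)=\Pin, \label{eq:exact}
\end{equation}
for as long as the pulse and the backward pass exist.

The echo step is therefore \emph{exactly} the flow of the Hamiltonian $L$ for a time $\epsilon$. Reference~\cite{LM} noted this interpretation to first order. The exact form is an instance of the classical rule that canonical transformations carry Hamiltonian flows to Hamiltonian flows \cite[Sec.~VI.2]{HLW}.

\subsection{Both steps are necessary}

The two facts proved in Sec.~\ref{sec:proof} can be recovered from the echo identity, so the proof makes no detour. Replace the passage through the device by an arbitrary $\mathcal C^1$ map $F$. Steps 3) and 4) then apply the map $G(\Phi)=F(\Phi^*)^*$. Suppose that Eq.~(\ref{eq:main}) holds for all inputs and all linear costs $C(\Phi)=\ip c\Phi$.

At $\epsilon=0$ we find $G\circ F={\rm id}$, so the backward pass undoes the forward pass. Now let $M$ be the derivative of $F$ at $\Pin$, and take $c=iMb$ for any vector $b$. The kick is $\epsilon Mb$, so the echo is displaced by $\epsilon b+o(\epsilon)$, and Eq.~(\ref{eq:main}) gives $\nabla L=ib$. By the chain rule, $\ip a{\nabla L}=\ip{Ma}c$ for every $a$. Hence $\ip a{ib}=\ip{Ma}{iMb}$, which is the conservation of the pairing. A related converse, for vector fields, appears in Ref.~\cite[Theorem~2]{DP}.

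\subsection{Time-dependent tasks}

The same calculation yields the recurrent learning rule of Pourcel and Ernoult \cite{PE}. Let $H(\Phi,\lambda,t)$ depend also on time and on a static parameter $\lambda$, and remain invariant under $\Phi\mapsto\Phi^*$. Add a running cost $\int_{-T}^0\ell(\Phi(t),t)\,dt$ to $L$. For simplicity, take finitely many degrees of freedom and smooth $H$ and $\ell$.

The backward pass is now driven by $H(\Phi,\lambda,-t)-\epsilon\,\ell(\Phi^*,-t)$. Its unfolding $Y_\epsilon$ therefore has the Hamiltonian $H-\epsilon\ell$ and the final value (\ref{eq:end}). Take $u=\partial_\lambda\Phi$, so that $u(-T)=0$. Then $i\dot u=H''u+\nabla\partial_\lambda H$ and $i\dot v=H''v-\nabla\ell$, and Eq.~(\ref{eq:cons}) becomes
\[
\frac{d}{dt}\ip u{iv}=-\ip u{\nabla\ell}-\ip{\nabla\partial_\lambda H}v .
\]
Integrating over $[-T,0]$ gives their rule,
\[
\frac{\partial L}{\partial\lambda}=-\frac{d}{d\epsilon}\bigg|_{\epsilon=0}\int_{-T}^0\partial_\lambda H(Y_\epsilon(t),\lambda,t)\,dt .
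\]

\section{Conclusions}

The echo identity follows from two symmetries. Invariance of $H$ under conjugation turns the backward pass into a forward trajectory. Symmetry of the second derivative of $H$ makes the pairing of two perturbations constant. At the output, this pairing is a directional derivative of the cost. At the input, it is a component of the echo displacement. No other property of the Hamiltonian enters, which explains why HEB can treat the device as a black box.

\appendix
\section{Continuous fields}

Wave equations contain unbounded operators such as the Laplacian. These can be removed by passing to the interaction picture, after which the proof is the same.

Let $\ip ab=2\,{\rm Re}\int a^*\!\cdot b$. Let the fields lie in a complex Banach space $X$, continuously embedded in the square-integrable fields, on which conjugation is a bounded operation. Consider
\[
i\dot\Phi=A\Phi+\nabla V(\Phi).
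\]
Here $A$ is self-adjoint and commutes with conjugation, and $U(t)=e^{-iAt}$ restricts to a strongly continuous group on $X$. The real function $V$ obeys $V(\Phi^*)=V(\Phi)$, and its gradient with respect to $\ip\cdot\cdot$ is a $\mathcal C^k$ map from $X$ to $X$, with $k\ge1$. The cost $C$ is $\mathcal C^1$ on $X$, with $\nabla C(\Phi(0))\in X$.

For example, one may take a Sobolev space $X=W^{m,2}(\mathbb R^d)$ with $m>d/2$, an operator $A$ acting on each field as a real multiple of the Laplacian, and a local polynomial $V$ without constant or linear terms. This includes the coupled nonlinear Schr\"odinger equations used in Ref.~\cite{LM}.

As usual, a solution is a continuous path in $X$ with
\[
\Phi(t)=U(t-t_0)\Phi(t_0)-i\int_{t_0}^t U(t-\tau)\nabla V(\Phi(\tau))\,d\tau .
\]
Solutions are unique by Gronwall's inequality. The linearization of this equation is the identity minus a Volterra operator, and is inverted by its Neumann series. The implicit function theorem in $\mathcal C([-T,0],X)$ thus gives existence for nearby data and $\mathcal C^k$ dependence on them.

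Because $U(t)\Phi^*=[U(-t)\Phi]^*$, conjugating the integral equation shows that $Y(-t)^*$ is a solution whenever $Y(t)$ is. So Sec.~\ref{sec:unfold} carries over.

For Sec.~\ref{sec:pair}, put $\tilde u=U(-t)u$ and $\tilde v=U(-t)v$. Both are differentiable in $t$ and solve $i\dot z=U(-t)V''U(t)z$, where $V''$ is the derivative of $\nabla V$ at $\Phi(t)$. Since $U$ is unitary, the operator on the right is symmetric and $\ip u{iv}=\ip{\tilde u}{i\tilde v}$. The calculation (\ref{eq:cons}), applied to $\tilde u$ and $\tilde v$, shows that this number is constant. As in Eq.~(\ref{eq:ends}), the derivative of $L$ in any direction $w\in X$ is therefore $\ip w{iv(-T)}$. This means $iv(-T)=\nabla L$, and Eq.~(\ref{eq:main}) holds in the norm of $X$, with remainder $O(\epsilon^2)$ if $k\ge2$.

\end{document}
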